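\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ealg}{\mathbb{E}_{\mathrm{alg}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\side}{\operatorname{side}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\arb}{\mathrm{arb}}
\newcommand{\qodd}{q_{\mathrm{odd}}}

\title{Anchored Landmark Compression:\\ A Sharp Staircase Law for Admissible Heuristics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of an ALT landmark pool survives admissible compression when the
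compressor need not be linear. Le and Ngo (2026) showed that linear maps which are admissible on
every graph do no better than keeping a subset of the landmarks. Reducing $K$ labels per vertex
to $m$ in this way can divide the mean heuristic value by $K/m$, even under uniform queries.
We introduce anchored compression, which stores the ALT bound between each vertex and a random
anchor, evaluated on a random sub-pool. For i.i.d.\ query endpoints and every integer $q\geq2$,
it loses a factor of at most $q+\varepsilon$ with $O_{q,\varepsilon}(K^{1/q})$ labels, on
directed and undirected graphs of any size. Ramanujan graphs give a matching lower bound against
all admissible labels. The worst-case loss at $m=K^{\alpha}$ therefore tends to
$\lceil1/\alpha\rceil$ whenever $1/\alpha$ is not an integer. If sources and targets are
independent but differently distributed, the loss rounds up to an odd integer on undirected
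graphs and equals $K/m$ on directed graphs. As a consequence, the optimal dimension for embedding
$n$-point metrics into $\ell_\infty$ with non-integer average distortion $\Delta>1$ is
$\Theta_\Delta(n^{1/\lfloor\Delta\rfloor})$. This roughly halves the exponent supplied by
Matou\v{s}ek's embedding.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

ALT \citep{goldberg2005} stores, at every vertex, its distances to a pool of landmarks.
Differences of these labels are lower bounds on distance, and their maximum guides A*
\citep{hart1968}. When the pool exceeds the memory budget, the usual remedy is to keep the
subset with the largest mean bound \citep{rayner2013}.

\citet{le2026} treat this step as compression. Their compressor maps the $K$ pool labels of a
vertex to $m$ stored labels, and must remain admissible on every graph. They characterize the
linear maps with this property and prove that the best of them is a subset selection. Linear
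mixing thus adds no capacity. This leaves a basic question: \emph{what fraction of the full
pool's mean bound can $m$ admissible labels retain if they need not be linear?} Selection
guarantees the fraction $m/K$ and no more. Metric embeddings give other guarantees, but these
deteriorate with the number of vertices and require symmetric distances
\citep{bourgain1985,matousek1996}.

\paragraph{Anchored compression.} We use the heuristic itself as a label. For an anchor vertex
$a$ and a sub-pool $R$, the ALT bound $h_R(a,\cdot)$ is an admissible label. It occupies one
number per vertex and needs no new shortest-path computation. Our compressor alternates between
storing such labels and thinning the pool. It attains the optimal worst-case loss, which is
asymptotically an integer-valued step function of $\log m/\log K$ (Table~\ref{tab:summary}).

\begin{table}[ht]
\centering\small
\caption{Worst-case factor lost in mean heuristic value at $m=\lfloor K^\alpha\rfloor$, for
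$0<\alpha<1$ with $1/\alpha$ not an integer. Integer entries are limits as $K\to\infty$.
The entries $K/m$ are exact for all $m\leq K$.}
\label{tab:summary}
\begin{tabular}{llcc}
\toprule
Labels & Query endpoints & Undirected & Directed\\
\midrule
linear, admissible on every graph & i.i.d. & $K/m$ & $K/m$\\
all admissible & i.i.d. & $\lceil1/\alpha\rceil$ & $\lceil1/\alpha\rceil$\\
all admissible & independent & least odd integer above $1/\alpha$ & $K/m$\\
all admissible & arbitrary & $K/m$ & $K/m$\\
\bottomrule
\end{tabular}
\end{table}

We make three contributions.

\textbf{(C1) Polynomial compression at constant loss.}
For i.i.d.\ endpoints, $O(q^6\varepsilon^{-2}K^{1/q})$ labels retain a $1/(q+\varepsilon)$
fraction of the pool's mean bound (Theorem~\ref{thm:upper}). The guarantee does not depend on the
graph size or the range of the weights, and it covers directed graphs.

\textbf{(C2) Matching limits for each query model.}
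No choice of admissible labels improves the factor $q$ while $m=o(K^{1/(q-1)})$
(Theorem~\ref{thm:lower}). This fixes the height of every step and locates it up to a constant
factor in $m$ (Corollary~\ref{cor:staircase}). Distinct source and target distributions remove
the even steps. In the remaining models, no compressor improves on selection in the worst case
(Proposition~\ref{prop:limits}).

\textbf{(C3) Optimal average-distortion embeddings into $\ell_\infty$.}
For non-integer average distortion $\Delta$, dimension $\Theta_\Delta(n^{1/\lfloor\Delta\rfloor})$
is necessary and sufficient for $n$-point metrics (Corollary~\ref{cor:embedding}). The same
dimension suffices for arbitrarily large finite subsets of $\ell_\infty^n$. The best earlier
bounds that we know for $n$-point metrics are
$O_\Delta(n^{1/\lfloor(\Delta+1)/2\rfloor}\log n)$ \citep{matousek1996} and
$n^{\Omega(1/\Delta)}$ \citep{lee2005,naor2017}.

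\section{Background and notation}
\label{sec:background}

\subsection{Labels and admissibility}

Graphs are finite, have positive edge weights, and are connected (strongly connected if
directed). We write $V$ for the vertex set and $d$ for shortest-path distance. Arithmetic is
exact, logarithms are natural, and $a_+=\max(a,0)$.

\paragraph{Labels.} A \emph{label} is a function $y:V\to\R$. Its bound on the query $(s,t)$ is
\[
B_y(s,t)=|y(t)-y(s)|\quad\text{(undirected)},\qquad
B_y(s,t)=(y(t)-y(s))_+\quad\text{(directed)}.
\]
The label is \emph{admissible} if $B_y\leq d$ on all pairs. A nonempty finite set $Y$ of labels
defines the heuristic $h_Y=\max_{y\in Y}B_y$. Each $B_y$ obeys the triangle inequality, and hence
\begin{equation}
\label{eq:triangle}
h_Y(s,t)\leq h_Y(s,x)+h_Y(x,t).
\end{equation}
For admissible labels, $h_Y\leq d$, and Eq.~\eqref{eq:triangle} shows that $h_Y$ is consistent.

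\paragraph{Pools.} A \emph{pool} $Z$ is a nonempty set of at most $K$ admissible labels. An
\emph{ALT pool} consists of forward labels $d(l,\cdot)$ and backward labels $-d(\cdot,l)$ for
landmarks $l$. Our upper bounds hold for every pool. Our lower bounds use ALT pools.

\subsection{Query models and compression loss}

For a query distribution $Q$ on $V\times V$, put $F(Y)=\E_{(s,t)\sim Q}\,h_Y(s,t)$. This is the
objective of \citet{rayner2013} and \citet{le2026}. Endpoints are \emph{independent} if
$Q=\mu\times\nu$, and \emph{i.i.d.}\ if also $\mu=\nu$. The uniform, hotspot, and power-law
models of \citet{le2026} are all of the latter kind. Excluding queries with $s=t$ rescales $F$
and changes none of the ratios below.

\begin{definition}[Compression loss]
An instance is a graph, a pool $Z$, and a distribution $Q$ with $F(Z)>0$. Its loss at budget $m$
is $F(Z)/\max_Y F(Y)$, where $Y$ ranges over all sets of at most $m$ admissible labels.
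We write $L_\iid(K,m)$, $L_\ind(K,m)$, and $L_\arb(K,m)$ for the supremum of the loss over
undirected instances with $|Z|\leq K$ and i.i.d., independent, or arbitrary endpoints.
An arrow, as in $\vec L_\iid$, denotes the supremum over directed instances.
\end{definition}

The labels in $Y$ may depend on the entire graph. Lower bounds on the loss therefore apply to
every compressor, including those that are admissible only on the given instance.

\section{Method: anchored compression}
\label{sec:method}

We define the stored labels and the procedure that samples them. We then state the guarantee
(Section~\ref{sec:guarantee}), show that it is optimal (Section~\ref{sec:staircase}), and show
that its hypotheses are needed (Section~\ref{sec:limits}).

\subsection{Anchored labels}

For $a\in V$ and nonempty $R\subseteq Z$, the \emph{forward anchored label} is $h_R(a,\cdot)$.
The \emph{backward anchored label} is $-h_R(\cdot,a)$. Once $a$ and $R$ are fixed, each is a
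piecewise-linear function of the pool labels of a vertex.

\begin{proposition}[Anchored labels are admissible]
\label{prop:admissible}
Both anchored labels $y$ satisfy $B_y\leq h_R\leq h_Z\leq d$.
\end{proposition}

\begin{proof}
Equation~\eqref{eq:triangle} gives $h_R(a,t)-h_R(a,s)\leq h_R(s,t)$ and
$h_R(s,a)-h_R(t,a)\leq h_R(s,t)$. In both cases $y(t)-y(s)\leq h_R(s,t)$. On an undirected graph
$h_R$ is symmetric, so the bound also holds for the absolute value.
\end{proof}

\subsection{Preprocessing pipeline}
\label{sec:pipeline}

\paragraph{Sampling laws.} Let $Q=\mu\times\nu$ and $\lambda=(\mu+\nu)/2$. Round $i$ draws its
training queries from
\begin{equation}
\label{eq:laws}
P_i=\begin{cases}
\frac12(\mu\times\nu+\nu\times\mu),&i\text{ even},\\[2pt]
\frac12(\mu\times\mu+\nu\times\nu),&i\text{ odd}.
\end{cases}
\end{equation}
For i.i.d.\ endpoints, $\lambda=\mu$ and every $P_i$ equals $Q$.

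\paragraph{Rounds.} Fix an integer $q\geq2$ and $0<\varepsilon\leq1$. Set
\begin{equation}
\label{eq:parameters}
C=\lceil3q^3/\varepsilon\rceil,\qquad b=\lceil K^{1/q}\rceil,\qquad
n_i=2C^2b^{\,q-i},\qquad N=6Cb.
\end{equation}
Start from $S_0=Z$ and perform the following steps for $i=0,\ldots,q-2$.
\begin{enumerate}
\item \textbf{Weight the pool.} The \emph{winner} of a query $(s,t)$ is the label $z\in S_i$ that
maximizes $B_z(s,t)$, with ties broken by a fixed order. Let $\pi_i$ be the equal mixture of a
uniform label of $S_i$ and the winner of a query from $P_i$. A \emph{thinning} is the set formed
by $n_{i+1}$ independent draws from $\pi_i$.
\item \textbf{Store anchored labels.} Let $Y_i$ consist of $N$ forward and $N$ backward anchored
labels. Each uses its own independent thinning $R$ and anchor $a\sim\lambda$.
\item \textbf{Thin.} Let $S_{i+1}$ be one further independent thinning.
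\end{enumerate}
The output is $Y=Y_0\cup\cdots\cup Y_{q-2}\cup S_{q-1}$. Throughout, $|S_i|\leq n_i$.
We write $\Ealg$ for expectation over all draws made by the pipeline.

\paragraph{Cost.} For fixed $q$ and $\varepsilon$, the pipeline draws $O(K)$ training queries.
It finds their winners in $O(K^2)$ time and fills the label table in $O(K|V|)$ time. The pool can
then be discarded. Evaluating $h_Y$ takes $O(|Y|)$ operations, as for ordinary ALT.

\subsection{Compression guarantee}
\label{sec:guarantee}

\begin{theorem}[Anchored compression]
\label{thm:upper}
Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The endpoints are i.i.d., and the graph is directed or undirected.
\item[(b)] The endpoints are independent, the graph is undirected, and $q$ is odd.
\end{enumerate}
Then the pipeline returns at most $3\lceil3q^3/\varepsilon\rceil^2\lceil K^{1/q}\rceil$
admissible labels, and
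\[
\Ealg\,F(Y)\geq\frac{F(Z)}{q+\varepsilon}.
\]
\end{theorem}
The theorem concerns the population objective. It has no additive sampling term.

\begin{proof}[Proof sketch]
Suppose a thinning $R$ contains the winner of $(s,t)$. For a fresh vertex $x$ and the anchored
label $y=h_R(s,\cdot)$,
\[
h_{S_i}(s,t)=y(t)\leq B_y(x,t)+h_R(s,x).
\]
This step \emph{retires} $t$. The stored anchors pay for the first term. The second term is a new
query on a thinner pool. Backward anchors allow us to retire $s$ instead.

The difficulty is that $R$ has been conditioned to contain the winner. The bias is small if the
retained endpoint predicts the winner poorly, so we retire the endpoint that predicts it better.
Given the retained endpoint, a label that wins with probability $p$ then carries mass
$O(\sqrt p)$. This permits thinning from $n$ labels down to order $\sqrt n$.

The choice of endpoint distorts the query distribution in each round, but the distortions cancel
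in the sum. The $q-1$ rounds involve $q+1$ vertices. Each except the last is charged exactly once
against a fresh partner, either when it is retired or in the final query. Up to $\varepsilon$,
the total is $q$ times $F(Y)$. Every round flips the parity in Eq.~\eqref{eq:laws}, which is why
part~(b) needs $q-1$ to be even. Appendices~\ref{app:lemmas}--\ref{app:upper} give the proof.
\end{proof}

If $Q$ is a mixture of $r$ laws covered by the theorem, we can compress for each law and take the
union. This gives the same factor with $r$ times as many labels.

\subsection{Optimality and the staircase}
\label{sec:staircase}

Write $\qodd=2\lfloor q/2\rfloor+1$ for the least odd integer that is at least $q$.

\begin{theorem}[Lower bound for all admissible labels]
\label{thm:lower}
For integers $K\geq2$, $D\geq16$, and $m,q\geq1$, put
\[
\gamma=\frac{1-2(2D)^{q-1}/K}{1+88m/D}.
\]
\begin{enumerate}
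\item[(a)] $L_\iid(K,m)\geq\gamma q$ and $\vec L_\iid(K,m)\geq\gamma q$. The instance is an
unweighted graph on $K$ vertices, with every vertex a landmark and uniform queries.
\item[(b)] $L_\ind(K,m)\geq\gamma\,\qodd$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
On a graph of degree $O(D)$ with nontrivial eigenvalues $O(\sqrt D)$, each admissible label
satisfies $\E(B_y-1)_+=O(1/D)$. Hence $o(D)$ labels give a mean bound of at most $1+o(1)$.
The pool is exact, and most distances are at least $q$ when $D^{q-1}=o(K)$. For~(b), sources and
targets lie on opposite sides of a bipartite graph, so their distances are odd.
Appendix~\ref{app:lower} gives the details.
\end{proof}

\begin{corollary}[Staircase law]
\label{cor:staircase}
Let $K\to\infty$.
\begin{enumerate}
\item[(a)] Fix $q\geq2$. If $m/K^{1/q}\to\infty$ and $m/K^{1/(q-1)}\to0$, then
\[
L_\iid(K,m)\to q,\qquad \vec L_\iid(K,m)\to q,\qquad L_\ind(K,m)\to\qodd.
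\]
\item[(b)] If $m\to\infty$ and $m=K^{o(1)}$, all three losses are $(1+o(1))\log K/\log m$.
\item[(c)] For fixed $m\geq1$, all three losses are $\Theta_m(\log K)$.
\end{enumerate}
\end{corollary}
In particular, one label per vertex retains an $\Omega(1/\log K)$ fraction of the pool's mean
bound in these models. One selected landmark may retain only $1/K$.
Appendix~\ref{app:corollaries} proves this corollary and the next.

\paragraph{Average distortion.} On an undirected graph, $m$ admissible labels are the coordinates
of a $1$-Lipschitz map $\phi$ into $\ell_\infty^m$. Its \emph{average distortion} under $\mu$ is
$\E\,d(s,t)/\E\|\phi(s)-\phi(t)\|_\infty$, with $s,t$ drawn independently from $\mu$
\citep{rabinovich2008}.

\begin{corollary}[Optimal dimension in $\ell_\infty$]
\label{cor:embedding}
Fix a non-integer $\Delta>1$. The least $m$ such that every $n$-point metric has a $1$-Lipschitz
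map into $\ell_\infty^m$ with average distortion at most $\Delta$ under the uniform measure is
$\Theta_\Delta(n^{1/\lfloor\Delta\rfloor})$. The same holds for the class of all finitely
supported probability measures on $\ell_\infty^n$.
\end{corollary}
For example, average distortion $2.01$ needs dimension $\Theta(\sqrt n)$, whereas $1.99$ needs
$\Theta(n)$.

\subsection{Linearity, dependence, and direction}
\label{sec:limits}

\citet{le2026} prove that a combination $\sum_k a_k\,d(l_k,\cdot)$ is admissible on every
undirected graph exactly when $\|a\|_1\leq1$. Directed graphs also require $a\geq0$.

\begin{proposition}[Models in which selection is worst-case optimal]
\label{prop:limits}
Let $1\leq m\leq K$. Every pool has a subset $Y$ with $|Y|\leq m$ and $F(Y)\geq(m/K)F(Z)$.
This factor cannot be improved in any of the following settings.
\begin{enumerate}
\item[(a)] \emph{Linear labels.} The labels are combinations with $\|a\|_1\leq1$, and the queries
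are uniform. The graph may be undirected or directed.
\item[(b)] \emph{Dependent endpoints.} $L_\arb(K,m)=K/m$.
\item[(c)] \emph{Directed graphs with two marginals.} $\vec L_\ind(K,m)=\vec L_\arb(K,m)=K/m$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
A random subset contains the winner with probability at least $m/K$. Conversely, each setting has
instances on which a single label earns at most about $F(Z)/K$. We use a complete graph for~(a),
short axis-parallel queries on a grid for~(b), and a matching of expensive arcs for~(c).
Appendix~\ref{app:limits} gives the constructions.
\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{Landmark selection and compression.} \citet{rayner2013} maximize $F$ over subsets of a
pool by submodular optimization. \citet{le2026} formulate admissible compression of ALT labels
and settle its linear case; their results prompted our question. Both papers measure an algorithm
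against the best subset of size $m$. We measure against the entire pool. Compressed differential
heuristics keep different landmarks at different vertices \citep{goldenberg2011}. Euclidean
heuristics \citep{rayner2011} and FastMap \citep{cohen2018} combine coordinates by other norms.
\citet{eden2022} prove tradeoffs between label dimension and the number of vertices that A* scans.
Their bounds are in terms of $|V|$ and concern a different objective.

\paragraph{Embeddings into $\ell_\infty$.} Distances to random vertex sets are the classical
nonlinear labels \citep{bourgain1985}. With them, \citet{matousek1996} embeds every $n$-point
metric into $\ell_\infty$ with distortion $2q-1$ and dimension $O(qn^{1/q}\log n)$. That theorem
controls every pair, while ours controls the mean. For the mean, we replace $2q-1$ by
$q+\varepsilon$, remove the logarithm, replace the number of points by the pool size, and allow
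asymmetric distances. \citet{rabinovich2008} introduced the average distortion of nonexpanding
maps. \citet{naor2021} bounds a quadratic version in terms of the ambient dimension, for
snowflakes of normed spaces mapped into Hilbert space. Arbitrary demand with $m=1$ is dual to the
dominated $\ell_1$ metrics of \citet{matousek2001}.

\paragraph{Expander lower bounds.} \citet{lee2005} show that expanders need dimension
$n^{\Omega(1/\Delta)}$ in $\ell_\infty$, and note a proof by concentration and a union bound.
\citet{naor2017} extends the bound to all norms under average distortion. He also remarks that
Ramanujan graphs would give a good constant in the exponent. Theorem~\ref{thm:lower} follows
these ideas with the graphs of \citet{marcus2015}. Our main contribution is the matching upper bound.

\paragraph{Proof ingredients.} Orienting each edge toward its endpoint of larger degree is a
standard device in subgraph listing \citep{chiba1985}. We apply it separately to the queries won
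by each label. The leave-one-out estimate in Lemma~\ref{lem:loo} is also standard; compare the
sampling lemma of \citet{gartner2001}. The mixture $\pi_i$ is a form of defensive importance
sampling \citep{hesterberg1995}.

\section{Discussion}
\label{sec:discussion}

The equality between linear compression and selection comes from linearity. Admissibility alone
permits much more. Under i.i.d.\ endpoints and at $m=K^{0.6}$, the worst-case loss is $K^{0.4}$
for the linear class and tends to $2$ for anchored labels. The gain depends on the query model:
the same budget loses $3$ with two marginals on undirected graphs, and $K^{0.4}$ under arbitrary
demand.

\subsection{Limitations}
\begin{itemize}
\item \emph{Constants.} At $q=2$ and $\varepsilon=1$, Theorem~\ref{thm:upper} allows
$1728\lceil\sqrt K\rceil$ labels. It gives no saving for pools of a few hundred landmarks.
We have not optimized the constants and report no experiments.
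\item \emph{Objective.} We bound the mean heuristic value at query endpoints. This does not bound
node expansions.
\item \emph{Decoder.} The lower bounds cover maxima of label differences. They do not cover other
decoders or vertex-dependent choices of landmarks.
\item \emph{Thresholds.} When $m=\Theta(K^{1/q})$, our bounds place $L_\iid$ between $q-o(1)$ and
$q+1+o(1)$. They do not determine the transition.
\end{itemize}

\subsection{Future directions}
One open problem is to interpolate between independent and arbitrary endpoints, for example in
terms of the density of $Q$ with respect to the product of its marginals. Another is empirical.
Anchored labels stay admissible for every anchor and sub-pool, so these choices can be trained.
Whether this helps on road networks is untested.

\section{Conclusion}

For i.i.d.\ query endpoints, compressing $K$ landmark labels to $K^\alpha$ admissible labels costs
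an asymptotic factor of $\lceil1/\alpha\rceil$ in the worst case, away from the thresholds.
Random anchored labels attain this factor, and expanders show that no admissible labels do better.
The same bounds determine the dimension needed for each fixed non-integer average distortion in
$\ell_\infty$, up to a constant factor.

\begin{thebibliography}{99}\small

\bibitem[Bourgain(1985)]{bourgain1985}
J.~Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space.
\emph{Israel Journal of Mathematics}, 52, 1985.

\bibitem[Chiba and Nishizeki(1985)]{chiba1985}
N.~Chiba and T.~Nishizeki. Arboricity and subgraph listing algorithms.
\emph{SIAM Journal on Computing}, 14, 1985.

\bibitem[Cohen et~al.(2018)]{cohen2018}
L.~Cohen, T.~Uras, S.~Jahangiri, A.~Arunasalam, S.~Koenig, and T.~K.~S. Kumar.
The FastMap algorithm for shortest path computations. In \emph{IJCAI}, 2018.

\bibitem[Eden et~al.(2022)]{eden2022}
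T.~Eden, P.~Indyk, and H.~Xu. Embeddings and labeling schemes for A*.
In \emph{ITCS}, 2022. arXiv:2111.10041.

\bibitem[G\"artner and Welzl(2001)]{gartner2001}
B.~G\"artner and E.~Welzl. A simple sampling lemma: Analysis and applications in geometric
optimization. \emph{Discrete \& Computational Geometry}, 25, 2001.

\bibitem[Goldberg and Harrelson(2005)]{goldberg2005}
A.~V. Goldberg and C.~Harrelson. Computing the shortest path: A* search meets graph theory.
In \emph{SODA}, 2005.

\bibitem[Goldenberg et~al.(2011)]{goldenberg2011}
M.~Goldenberg, N.~Sturtevant, A.~Felner, and J.~Schaeffer. The compressed differential heuristic.
In \emph{AAAI}, 2011.

\bibitem[Hart et~al.(1968)]{hart1968}
P.~E. Hart, N.~J. Nilsson, and B.~Raphael. A formal basis for the heuristic determination of
minimum cost paths. \emph{IEEE Transactions on Systems Science and Cybernetics}, 4, 1968.

\bibitem[Hesterberg(1995)]{hesterberg1995}
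T.~Hesterberg. Weighted average importance sampling and defensive mixture distributions.
\emph{Technometrics}, 37, 1995.

\bibitem[Le and Ngo(2026)]{le2026}
A.~T. Le and V.~Ngo. AAC: Admissible-by-architecture differentiable landmark compression for ALT.
arXiv:2604.20744, 2026.

\bibitem[Lee et~al.(2005)]{lee2005}
J.~R. Lee, M.~Mendel, and A.~Naor. Metric structures in $L_1$: Dimension, snowflakes, and average
distortion. \emph{European Journal of Combinatorics}, 26, 2005. arXiv:math/0407278.

\bibitem[Marcus et~al.(2015)]{marcus2015}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families IV: Bipartite Ramanujan
graphs of all sizes. In \emph{FOCS}, 2015. arXiv:1505.08010.

\bibitem[Matou\v{s}ek(1996)]{matousek1996}
J.~Matou\v{s}ek. On the distortion required for embedding finite metric spaces into normed spaces.
\emph{Israel Journal of Mathematics}, 93, 1996.

\bibitem[Matou\v{s}ek and Rabinovich(2001)]{matousek2001}
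J.~Matou\v{s}ek and Y.~Rabinovich. On dominated $\ell_1$ metrics.
\emph{Israel Journal of Mathematics}, 123, 2001.

\bibitem[Naor(2017)]{naor2017}
A.~Naor. A spectral gap precludes low-dimensional embeddings.
In \emph{SoCG}, 2017. arXiv:1611.08861.

\bibitem[Naor(2021)]{naor2021}
A.~Naor. An average John theorem. \emph{Geometry \& Topology}, 25, 2021. arXiv:1905.01280.

\bibitem[Rabinovich(2008)]{rabinovich2008}
Y.~Rabinovich. On average distortion of embedding metrics into the line.
\emph{Discrete \& Computational Geometry}, 39, 2008.

\bibitem[Rayner et~al.(2011)]{rayner2011}
C.~Rayner, M.~Bowling, and N.~Sturtevant. Euclidean heuristic optimization. In \emph{AAAI}, 2011.

\bibitem[Rayner et~al.(2013)]{rayner2013}
C.~Rayner, N.~Sturtevant, and M.~Bowling. Subset selection of search heuristics.
In \emph{IJCAI}, 2013.

\end{thebibliography}

\appendix

\section{Extended proofs}

\subsection{Conventions and two sampling lemmas}
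\label{app:lemmas}

We prove both parts of Theorem~\ref{thm:upper} together. Put $\sigma=1$ in case~(a) and
$\sigma=2$ in case~(b). Tag each sampled vertex with a \emph{side} $j\in\mathbb Z/\sigma\mathbb Z$.
Side $0$ carries the law $\mu_0=\mu$. When $\sigma=2$, side $1$ carries $\mu_1=\nu$ on a disjoint
copy of $V$. Labels ignore the tags. The sampling laws become
\[
\lambda=\frac1\sigma\sum_j\mu_j,\qquad P_i=\frac1\sigma\sum_j\mu_j\times\mu_{j+i+1}.
\]
Let $\Omega$ be the support of $\lambda$. In case~(a) there is one side, and every mention of
sides can be ignored. We use three facts.
\begin{enumerate}
\item[(P1)] Both marginals of $P_i$ equal $\lambda$. Given one endpoint, the other has law
$\mu_j\leq2\lambda$, where $j$ depends only on $i$ and the side of the given endpoint.
\item[(P2)] For every label set $Y$,
$\E_{P_0}[h_Y\mid\side(s)]=\E_{P_0}[h_Y\mid\side(t)]=F(Y)$.
In case~(b), this uses the symmetry of $h_Y$.
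\item[(P3)] $P_{q-1}=P_0$. In case~(b), this uses that $q$ is odd.
\end{enumerate}

\begin{lemma}[Gain from one more sample]
\label{lem:loo}
Let $X,X_1,\ldots,X_r$ be i.i.d., bounded, and non-negative, and let $M=\max_jX_j$. Then
$\E(X-M)_+\leq\E M/r$.
\end{lemma}

\begin{proof}
Let $M_j$ be the maximum with $X_j$ omitted, taken as $0$ if $r=1$. For each $j$,
\[
\E(X-M)_+\leq\E(X-M_j)_+=\E(X_j-M_j)_+=\E(M-M_j).
\]
At most one of the differences $M-M_j$ is nonzero, so their sum is at most $M$.
\end{proof}

\begin{lemma}[Choosing the retained endpoint]
\label{lem:orient}
Let $\kappa$ map $\Omega^2$ to a finite set, and put $p_z=P_i[\kappa=z]$. There is a set
$T\subseteq\Omega^2$ such that, for all $z$ and all $s,t\in\Omega$,
\[
P_i[T,\ \kappa=z\mid s]\leq\sqrt{2p_z},\qquad
P_i[T^c,\ \kappa=z\mid t]\leq\sqrt{2p_z}.
\]
\end{lemma}

\begin{proof}
Put $\alpha_z(s)=P_i[\kappa=z\mid s]$ and $\beta_z(t)=P_i[\kappa=z\mid t]$. Both have mean $p_z$
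under $\lambda$. Let $T$ contain the pairs with $\alpha_z(s)\leq\beta_z(t)$ for $z=\kappa(s,t)$.
The first probability is at most $\alpha_z(s)$, so we may assume $\alpha_z(s)>0$. By (P1) and
Markov's inequality, it is also at most
\[
2\lambda\{t:\beta_z(t)\geq\alpha_z(s)\}\leq 2p_z/\alpha_z(s).
\]
The geometric mean of these two bounds is $\sqrt{2p_z}$. Exchanging the endpoints proves the
second inequality.
\end{proof}

\subsection{One round of compression}
\label{app:round}

Put $\delta=2q/C$, so that $\delta\leq2\varepsilon/(3q^2)$.

\begin{proposition}[One-round inequality]
\label{prop:round}
Fix $0\leq i\leq q-2$, a pool $S_i$ with $|S_i|\leq n_i$, and a weight $W:\Omega^2\to[0,2q]$.
There are non-negative functions $f,f',g,g'$ on $\Omega$, determined by $i$, $S_i$, and $W$, with
\begin{equation}
\label{eq:marginals}
f(s)+f'(s)=\E_{P_i}[W\mid s],\qquad g(t)+g'(t)=\E_{P_i}[W\mid t],\qquad
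\E_\lambda f+\E_\lambda g=\E_{P_i}W,
\end{equation}
such that, with $\Ealg$ taken over round $i$,
\begin{equation}
\label{eq:round}
\begin{split}
\E_{P_i}[W h_{S_i}]\leq{}&\Ealg\,\E_{P_0}\big[(f'(s)+g'(t)+2\delta)\,h_{Y_i}(s,t)\big]\\
&+\Ealg\,\E_{P_{i+1}}\big[(f(s)+g(t)+2\delta)\,h_{S_{i+1}}(s,t)\big].
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
Let $\kappa(s,t)\in S_i$ be the winner, and take $p_z$ and $T$ from Lemma~\ref{lem:orient}.
We retire $t$ on $T$ and $s$ on $T^c$. With expectations under $P_i$, define
\[
f(s)=\E[W\one_T\mid s],\quad g'(t)=\E[W\one_T\mid t],\quad
f'(s)=\E[W\one_{T^c}\mid s],\quad g(t)=\E[W\one_{T^c}\mid t].
\]
These functions satisfy Eq.~\eqref{eq:marginals}.

\emph{Inclusion probabilities.} Write $n=n_i$, $r=n_{i+1}$, and $\pi=\pi_i$. Then $n/r=b$.
Since $q-i\geq2$, Eq.~\eqref{eq:parameters} also gives $r\geq2C^2b^{(q-i)/2}=C\sqrt{2n}$.
By the AM--GM inequality,
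\[
\pi(z)=\tfrac12\big(p_z+1/|S_i|\big)\geq\max\big\{1/(2n),\ \sqrt{p_z/n}\big\}.
\]
A thinning contains $z$ with probability
$\theta_z=1-(1-\pi(z))^r\geq r\pi(z)/(1+r\pi(z))$. Put
$c_z(s)=\E_{P_i}[W\one_T\one_{\kappa=z}\mid s]$, so that $\sum_zc_z(s)=f(s)$.
The preceding bounds and Lemma~\ref{lem:orient} give
\begin{equation}
\label{eq:two-bounds}
1/\theta_z\leq1+2b\leq3b,\qquad
c_z(s)\leq2q\sqrt{2p_z}\leq2q\sqrt{2n}\,\pi(z)\leq\delta r\,\pi(z).
\end{equation}

\emph{Retiring the target.} Draw $(s,t)\sim P_i$, a fresh vertex $x\sim\mu_{\side(t)+1}$, and an
independent thinning $R$. Then $(x,t)\sim P_0$ and $(s,x)\sim P_{i+1}$. The side of any one of
$s,t,x$ determines the other two sides. Given the sides, the three vertices are independent.

Put $\xi=\one[\kappa(s,t)\in R]/\theta_{\kappa(s,t)}$. It has mean $1$ given $(s,t,x)$.
Whenever $\xi\neq0$, we have $h_{S_i}(s,t)=h_R(s,t)$. For $y=h_R(s,\cdot)$,
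\[
h_R(s,t)=\big(y(t)-y(x)\big)+y(x)\leq B_y(x,t)+h_R(s,x).
\]
Therefore
\begin{equation}
\label{eq:split}
\E_{P_i}[W\one_Th_{S_i}]\leq
\underbrace{\E\big[W\one_T\,\xi\,B_y(x,t)\big]}_{I_1}
+\underbrace{\E\big[W\one_T\,\xi\,h_R(s,x)\big]}_{I_2},
\end{equation}
where $W\one_T$ is always evaluated at $(s,t)$.

\emph{The anchored term.} Let $Y^+\subseteq Y_i$ be the $N$ forward labels, drawn independently
of $(s,t,x,R)$. Use $B_y\leq h_{Y^+}+(B_y-h_{Y^+})_+$ at $(x,t)$. The first summand contributes
$\E[g'(t)h_{Y^+}(x,t)]$, because $\xi$ has mean $1$ and $s,x$ are independent given $t$.
For the second summand, $W\xi\leq6qb$ by Eq.~\eqref{eq:two-bounds}. Given $(x,t)$, the law of $s$
is at most $2\lambda$. At the cost of a factor $2$, we may thus replace $y$ by an independent
copy of one label of $Y^+$. Lemma~\ref{lem:loo} bounds this contribution by
$(12qb/N)\,\E h_{Y^+}(x,t)$, and $12qb/N=\delta$. Hence
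\begin{equation}
\label{eq:I1}
I_1\leq\E\big[(g'(t)+\delta)\,h_{Y_i}(x,t)\big].
\end{equation}

\emph{The thinned term.} Since $t,x$ are independent given $s$,
\[
I_2=\E_{s,x}\sum_zc_z(s)\,\E_R\big[h_R(s,x)\mid z\in R\big].
\]
Fix $(s,x)$ and omit it from the notation. Let $J$ count the draws of $R$ that equal $z$.
Given $J=j$, the other $r-j$ draws are i.i.d.\ from $\pi$ conditioned to avoid $z$.
Thus $\E[h_{R\cup\{z\}}\mid J=j]$ is non-increasing in $j$, and
\[
\E[h_R\mid z\in R]=\E[h_{R\cup\{z\}}\mid J\geq1]\leq\E h_{R\cup\{z\}}
=\E h_R+\E(B_z-h_R)_+.
\]
By Eq.~\eqref{eq:two-bounds} and Lemma~\ref{lem:loo},
\[
\sum_zc_z(s)\,\E(B_z-h_R)_+\leq\delta r\sum_z\pi(z)\,\E(B_z-h_R)_+\leq\delta\,\E h_R.
\]
The sets $R$ and $S_{i+1}$ have the same law, so
\begin{equation}
\label{eq:I2}
I_2\leq\E\big[(f(s)+\delta)\,h_{S_{i+1}}(s,x)\big].
\end{equation}

\emph{Retiring the source.} On $T^c$, draw $x\sim\mu_{\side(s)+1}$ instead. Now $(s,x)\sim P_0$
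and $(x,t)\sim P_{i+1}$. For the backward label $y=-h_R(\cdot,t)$,
\[
h_R(s,t)=\big(y(x)-y(s)\big)-y(x)\leq B_y(s,x)+h_R(x,t).
\]
Repeat the two estimates with the backward labels of $Y_i$ and the second inequality of
Lemma~\ref{lem:orient}. This gives
\[
\E_{P_i}[W\one_{T^c}h_{S_i}]\leq\E\big[(f'(s)+\delta)\,h_{Y_i}(s,x)\big]
+\E\big[(g(t)+\delta)\,h_{S_{i+1}}(x,t)\big].
\]
Adding this to Eqs.~\eqref{eq:split}--\eqref{eq:I2} and renaming $x$ proves Eq.~\eqref{eq:round}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{proof}
The labels are admissible by Proposition~\ref{prop:admissible}. Their number is at most
$12(q-1)Cb+2C^2b\leq3C^2b$, because $12(q-1)\leq3q^3\leq C$.

\emph{Weights.} We define weights of the form $W_i(s,t)=u_i(s)+v_i(t)$, starting from
$u_0=v_0=1/2$. They appear only in the analysis. Given the earlier rounds, apply
Proposition~\ref{prop:round} to $S_i$ and $W_i$, and set
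\[
u_{i+1}=f+\delta,\qquad v_{i+1}=g+\delta,\qquad U_i(s,t)=f'(s)+g'(t)+2\delta.
\]
By Eq.~\eqref{eq:marginals}, the mass $\omega_i=\E_\lambda u_i+\E_\lambda v_i$ equals $1+2i\delta$.
Put $\bar v_i(s)=\E_{P_i}[v_i(t)\mid s]$ and $\bar u_i(t)=\E_{P_i}[u_i(s)\mid t]$.
By (P1), these functions depend only on the side of their argument. They have the same
$\lambda$-means as $v_i$ and $u_i$, and are at most twice those means.

We must check that the proposition applies. Equation~\eqref{eq:marginals} gives
$u_{i+1}\leq u_i+\bar v_i+\delta$ and $v_{i+1}\leq v_i+\bar u_i+\delta$. Thus
$\max u_i+\max v_i$ grows by at most $2\omega_i+2\delta$ in round $i$. By induction,
\[
W_i\leq1+2i+2\delta i^2\leq2q\qquad(0\leq i\leq q-2),
\]
where the last step uses $\delta q^2\leq1$.

\emph{Chaining the rounds.} For the final output $Y$, define the linear functional
$\Phi(W)=\E_{P_0}[Wh_Y]$. We have $W_0=1$, so $F(Z)=\E_{P_0}[W_0h_{S_0}]$ by (P2).
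Apply Eq.~\eqref{eq:round} for $i=0,\ldots,q-2$, each time conditionally on the earlier rounds.
All weights are non-negative, and $h_Y$ dominates every $h_{Y_i}$ and $h_{S_{q-1}}$.
With (P3), we obtain
\begin{equation}
\label{eq:chain}
F(Z)\leq\Ealg\Big[\sum_{i=0}^{q-2}\Phi(U_i)+\Phi(W_{q-1})\Big].
\end{equation}

\emph{Cancellation.} For every outcome of the pipeline and all $(s,t)\in\Omega^2$,
Eq.~\eqref{eq:marginals} gives
\[
U_i(s,t)+W_{i+1}(s,t)=W_i(s,t)+\bar v_i(s)+\bar u_i(t)+4\delta.
\]
Since $\bar v_i$ and $\bar u_i$ depend only on sides, (P2) yields
\[
\Phi(U_i)+\Phi(W_{i+1})=\Phi(W_i)+(\omega_i+4\delta)F(Y).
\]
These identities telescope, and $\Phi(W_0)=F(Y)$. The bracket in Eq.~\eqref{eq:chain} equals
\[
\Big(1+\sum_{i=0}^{q-2}(1+2i\delta+4\delta)\Big)F(Y)=\big(q+\delta(q-1)(q+2)\big)F(Y).
\]
This is at most $(q+\varepsilon)F(Y)$, because $(q-1)(q+2)\leq3q^2/2$.
\end{proof}

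\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We use Theorem~1.1 of \citet{marcus2015} in the following form. For every $K\geq2$ and $D\geq3$,
there is a sum $M$ of $D$ permutation matrices of order $K$ whose operator norm on the vectors
orthogonal to $\one$ is at most $2\sqrt{D-1}$.

\begin{proof}
\emph{Instances.} For~(a), join distinct $k,k'\in[K]$ when $M_{kk'}+M_{k'k}>0$, and let $\mu=\nu$
be uniform. For~(b), take the bipartite graph with biadjacency matrix $M$. Let $\mu$ be uniform on
its left side and $\nu$ on its right side. All edges have unit weight. Both graphs have maximum
degree at most $2D$, and the norm bound makes them connected.

The pool consists of the $K$ labels $d(l,\cdot)$ with $l$ in the support of $\mu$. Every source is
a landmark, so $h_Z=d$ on all queries. At most $2(2D)^{q-1}$ vertices lie within distance $q-1$
of a source. Hence
\begin{equation}
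\label{eq:teacher}
F(Z)\geq q\big(1-2(2D)^{q-1}/K\big).
\end{equation}
In~(b), all query distances are odd, so we may replace the leading factor $q$ by $\qodd$.

\emph{Separated sets.} Put $\eta=4/D\leq1/4$. For odd $j$, the $j$-step walk from sources to
targets has matrix $((M+M^\top)/(2D))^j$ in~(a), and $M(M^\top M)^{(j-1)/2}/D^j$ in~(b).
Each is doubly stochastic, with norm at most $\eta^{j/2}$ on the vectors orthogonal to $\one$.
Let $A$ be a set of sources and $A'$ a set of targets at distance greater than $j$. The walk has
no mass from $A$ to $A'$. Splitting their indicators into constant and mean-zero parts gives
$\mu(A)\nu(A')\leq\eta^{j/2}\sqrt{\mu(A)\nu(A')}$. Thus
\begin{equation}
\label{eq:mixing}
\mu(A)\,\nu(A')\leq\eta^j.
\end{equation}

\emph{One label.} Let $y$ be admissible, hence $1$-Lipschitz. Shift it so that $0$ is a median
under $\mu$. Equation~\eqref{eq:mixing} gives $\nu(y>j)\leq2\eta^j$ for odd $j$. It also gives
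$\nu(y<-1)\leq2\eta\leq1/2$. A further application, with $A'=\{y\geq-1\}$, gives
$\mu(y<-1-j)\leq2\eta^j$ for odd $j$. Now
\[
\E\big(y(t)-y(s)-1\big)_+=\int_{\R}\mu(y\leq a)\,\nu(y>a+1)\,\mathrm da.
\]
The integrand is at most $\eta$ on $[-2,0)$ by Eq.~\eqref{eq:mixing}. For odd $j$, it is at most
$2\eta^j$ on both $[j-1,j+1)$ and $[-j-3,-j-1)$. These intervals cover $\R$, so the integral is at
most $2\eta+8\eta/(1-\eta^2)\leq11\eta$. Applying this to $-y$ as well gives
$\E(B_y-1)_+\leq22\eta=88/D$.

\emph{Many labels.} We have $h_Y\leq1+\sum_{y\in Y}(B_y-1)_+$. Any $m$ admissible labels
therefore satisfy $F(Y)\leq1+88m/D$. With Eq.~\eqref{eq:teacher}, this proves the undirected claims.
For the directed claim in~(a), replace each edge by two opposite arcs. The forward labels remain
exact. Admissible labels remain $1$-Lipschitz, and their bounds do not increase.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:staircase} and~\ref{cor:embedding}}
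\label{app:corollaries}

Some outcome of the pipeline attains at least the expectation in Theorem~\ref{thm:upper}.
That theorem therefore bounds the loss by $q+\varepsilon$ at the stated budget.

\begin{proof}[Proof of Corollary~\ref{cor:staircase}]
\emph{(a)} For each fixed $\varepsilon$, the budget $m$ eventually exceeds the one in
Theorem~\ref{thm:upper}, applied with $q$ or with $\qodd\geq q$. For the lower bounds, choose $D$
with $m=o(D)$ and $D=o(K^{1/(q-1)})$. Then $\gamma\to1$ in Theorem~\ref{thm:lower}.

\emph{(b)} Let $L$ be any of the three losses. For the lower bound, take
$D=\lceil m\log m\rceil$ and $q=\lfloor\log K/\log(2D)\rfloor$. Then $\gamma\to1$ and
$q=(1-o(1))\log K/\log m$.

For the upper bound, put $x=\log m$ and take $m$ large. First suppose $x\leq\log K\leq x^4$.
Let $q$ be the least odd integer that is at least $\log K/(x-25\log x)$. Then $3\leq q\leq x^4$
and $K^{1/q}\leq m/x^{25}$. With $\varepsilon=1$, Theorem~\ref{thm:upper} uses at most
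$54q^6K^{1/q}\leq54m/x\leq m$ labels. Hence
\begin{equation}
\label{eq:moderate}
L(K,m)\leq\frac{\log K}{x-25\log x}+3\qquad(x\leq\log K\leq x^4).
\end{equation}
This proves~(b) in that range.

For larger $K$, we compress repeatedly. The output of a compression is again a pool, so
$L(K,m)\leq L(K,m')L(m',m)$. Define $m_0=m$, $x_j=\log m_j$, and
$m_{j+1}=\lceil\exp(x_j^2)\rceil$. Let $J\geq1$ be the first index with $\log K\leq x_J^4$.
Then $\log K>x_{J-1}^4\geq x_J^2/2$. Each step of $K\to m_J\to\cdots\to m_0$ lies in the range of
Eq.~\eqref{eq:moderate}. In the step that ends at $m_j$, the ratio of logarithms is at least
$x_j/2$. Its loss is therefore at most this ratio times $1+O(\log x_j/x_j)$. The ratios multiply
to $\log K/\log m$. Since $x_{j+1}\geq x_j^2$, the other factors multiply to $1+O(\log x/x)$.

\emph{(c)} Fix a sufficiently large constant $m'\geq m$. The bounds in~(b) give
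$L(K,m')=O(\log K)$, and selection gives $L(m',m)\leq m'/m$. For the lower bound, take $D=88m$ and
$q=\lfloor\log K/\log(2D)\rfloor$, so that $\gamma\geq(1-1/D)/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:embedding}]
Put $q=\lfloor\Delta\rfloor$. An $n$-point metric embeds isometrically into $\ell_\infty^n$ by its
distances to all points. It thus suffices to prove the upper bound for measures on
$\ell_\infty^n$ and the lower bound for $n$-point metrics.

For $q=1$, the identity map gives the upper bound. For $q\geq2$, form the complete graph on the
support, with $\ell_\infty$ distances as weights. Its $n$ coordinates form an exact pool.
Apply Theorem~\ref{thm:upper}(a) with $\varepsilon=\Delta-q$.

For the lower bound, apply Theorem~\ref{thm:lower}(a) with $K=n$, with $q+1$ in place of $q$, and
with $D=\lfloor cn^{1/q}\rfloor$ for a constant $c>0$. If $m\leq c^2n^{1/q}$, every $1$-Lipschitz
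map of that graph into $\ell_\infty^m$ has average distortion at least
\[
(q+1)\,\frac{1-2(2c)^q}{1+88c}-o(1).
\]
Since $\Delta<q+1$, this exceeds $\Delta$ for small $c=c(\Delta)$ and all large $n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}
\label{app:limits}

\begin{proof}
A uniform subset of $\min(m,|Z|)$ labels contains the winner of each query with probability at
least $m/K$. This proves the first claim. For the converse, note that
$F(Y)\leq\sum_{y\in Y}F(\{y\})$. In each setting it suffices to find instances on which
$\max_yF(\{y\})/F(Z)$ is at most $1/K+o(1)$. We may assume $K\geq2$.

\emph{(a)} Take the unweighted complete graph on $n$ vertices, any $K$ landmarks, and uniform
queries. The pool gives bound $1$ when exactly one endpoint is a landmark, so
$F(Z)\geq2(K/n)(1-K/n)$. Up to a constant, a linear label is $-\sum_ka_k\one_{\{l_k\}}$.
Hence $F(\{y\})\leq2\|a\|_1/n\leq2/n$. Let $n\to\infty$. On the complete digraph with forward
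labels, both estimates are halved.

\emph{(b)} Fix positive integers $n,\rho$ and put $\ell=n+\rho$. Take the grid
$\{0,\ldots,\ell\}^K$, with a unit edge between points at $\ell_\infty$ distance $1$. Add
landmarks $l_1,\ldots,l_K$, and join $l_k$ to each grid point $v$ with weight $\ell+v_k$.
A detour through a landmark costs at least $2\ell$. Distances between grid points are therefore
$\ell_\infty$ distances, and $d(l_k,v)=\ell+v_k$. Draw $s$ uniformly from $\{0,\ldots,n-1\}^K$
and $k$ uniformly from $[K]$, and set $t=s+\rho e_k$. Then $F(Z)=\rho$.

Let $y$ be admissible. The formula $\tilde y(p)=\min_v(y(v)+\|p-v\|_\infty)$ extends it from the
grid to a $1$-Lipschitz function on $\ell_\infty^K$. By Rademacher's theorem, $\tilde y$ is
differentiable almost everywhere, and there $\sum_k|\partial_k\tilde y|\leq1$. Add an independent
uniform point of $[0,1)^K$ to $s$ to obtain $X$, which is uniform on $[0,n)^K$. Then
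\[
F(\{y\})\leq2+\E\,|\tilde y(X+\rho e_k)-\tilde y(X)|
\leq2+\frac{\rho}{Kn^K}\int_{[0,\ell]^K}\sum_k|\partial_k\tilde y|
\leq2+\frac\rho K\Big(1+\frac\rho n\Big)^K.
\]
Divide by $\rho$, let $n\to\infty$, and then let $\rho\to\infty$.

\emph{(c)} Fix $0<\eta<1$. Take sources $s_1,\ldots,s_K$ and targets $t_1,\ldots,t_K$, with $\mu$
and $\nu$ uniform on these two sets. The arc $s_i\to t_j$ has weight $1$ if $i=j$ and weight
$\eta$ otherwise. Every return arc $t_j\to s_i$ has weight $1$. Then $d(s_i,t_i)=1$, so the pool
$\{d(s_i,\cdot)\}_{i\in[K]}$ has $F(Z)\geq1/K$. For admissible $y$ and $i\neq j$,
\[
\big(y(t_i)-y(s_i)\big)+\big(y(t_j)-y(s_j)\big)
=\big(y(t_j)-y(s_i)\big)+\big(y(t_i)-y(s_j)\big)\leq2\eta.
\]
Thus $B_y(s_i,t_i)>\eta$ for at most one $i$, and that bound is at most $1$. Every other query has
$B_y\leq\eta$. It follows that $F(\{y\})\leq\eta+1/K^2$. Let $\eta\to0$. Independent endpoints are
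a special case of arbitrary ones, so the same instances determine $\vec L_\arb$.
\end{proof}

\end{document}
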